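# A Short Proof of the Group Regret Bound for Multi-Star Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madhushani and Leonard bounded the group regret of agents that use heterogeneous upper confidence bound rules and broadcast at random over a multi-star network. We give a short, self-contained proof of their theorem whose only probabilistic tool is Ville's maximal inequality. If the network has a peripheral agent, the theorem follows by adding up single-agent bounds, without counting any messages. If the network is all-to-all, it follows from a scalar recursion. The proof needs no linear program and no imported tail bound. It covers every horizon and broadcasting probability, gives a leading coefficient no larger than the original, and makes the theorem's unspecified constant explicit.

**Index Terms.** Cooperative bandits, group regret, maximal inequalities

## I. Introduction

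Agents that learn in a common uncertain environment can save one another effort by sharing what they observe. In the multi-armed bandit model, the saving is measured by group regret, the reward lost through choices of sub-optimal options. Random communication complicates the analysis, because agents hold different data and stop exploring at different times.

The paper [1] studies agents that broadcast with probability $p$ over a multi-star graph, with center agents biased toward exploring. Its main result, Theorem 1, is a logarithmic bound on group regret. The argument has three parts: the three-event decomposition used for the upper confidence bound (UCB) rule in [2], a tail bound imported from [3], and a linear program that counts the samples taken before agents reach an observation threshold.

The papers [4], [5] analyze UCB with side observations on deterministic graphs. The papers [6], [7] are the closest successors of [1]. The paper [6] treats regular graphs with a modified index and the same kind of counting step. The paper [7] treats general graphs through clique covers. For $K$ all-to-all agents that keep every message, its coefficient is $K(1-p)+p$, which exceeds the coefficient $K/(1+p(K-1))$ of [1] when $0<p<1$. We know of no other proof of the theorem of [1].

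Our starting point is that the usual observation threshold is larger than necessary. We replace it by a smaller, random threshold. When there are peripheral agents, they make up at least half of the group, and the saving pays for all the samples of the center agents. The network optimization then disappears. Messages must be counted only on the all-to-all graph, where we order the agents by their last exploratory sample. This also avoids a gap in the counting step of [1], described in Remark 2.

The single-agent techniques are known. Comparing a sub-optimal index directly with the optimal mean is standard [8, Ch. 8], as is examining the last time an option is sampled. Bounding a martingale by a line through Ville's inequality [9] is surveyed in [10]. Lemma 1 is a coarse version of the peeling argument of [11], which is also used in [3]. Our contribution is the reduction of the network bound to Lemmas 3 and 4.

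Sections II and III recall the model and the sampling rules. Section IV contains the whole proof, and Section V concludes.

## II. Problem Formulation

There are $K\ge2$ agents, $N$ options and $T$ time steps. A reward $X_i$ from option $i$ has mean $\mu_i$ and satisfies
$$\mathbb E\,e^{\lambda(X_i-\mu_i)}\le e^{\lambda^2\sigma_i^2/2}\qquad(\lambda\in\mathbb R),$$
where $\sigma_i>0$ is known. Let $i^*$ be an optimal option and put $\Delta_i=\mu_{i^*}-\mu_i$. All sums over $i$ run over the options with $\Delta_i>0$.

The agents form a *symmetric multi-star graph*. Agents $1,\dots,m$ are *centers* and are pairwise adjacent. Each center is also adjacent to $\ell=(K-m)/m$ *peripheral* agents of degree one, where $\ell\ge0$ is an integer. Write $d_k$ for the degree of agent $k$, $d_{cen}=\ell+m-1$ for the degree of a center, and $d_{avg}\ge1$ for the average degree.

At time $t$, agent $k$ chooses an option $\varphi_t^k$ and draws a reward. With probability $p\in[0,1]$ it sends both to its neighbors. Given the past and the current choices, all reward draws and broadcast decisions are independent.

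Up to time $t$, agent $k$ has chosen option $i$ a total of $n_i^k(t)$ times. It has observed $N_i^k(t)$ rewards from that option, including its own, and their average is $\widehat\mu_i^k(t)$. Thus
$$n_i^k(t)\le N_i^k(t)\le(1+d_k)t.$$
The expected group regret is
$$\mathbb E\,R(T)=\sum_i\Delta_i\sum_{k=1}^K\mathbb E\,n_i^k(T).\tag{1}$$

## III. Algorithm

**Definition 1 (Heterogeneous sampling rules [1]).** Fix $\xi>1$. At time $t+1$, agent $k$ chooses an option that maximizes
$$Q_i^k(t)=\widehat\mu_i^k(t)+\sigma_i\sqrt{\frac{2(1+\alpha_k)(\xi+1)\log t}{N_i^k(t)}}.$$
Peripheral agents have $\alpha_k=0$. Centers have $\alpha_k=\alpha=p^{1-p}(d_k-d_k^{avg})/d_k$, where $d_k^{avg}$ is the average degree of the neighbors of $k$.

We give an unobserved option the index $+\infty$ and break ties arbitrarily. The proof applies unchanged if each agent begins by trying every option once.

A center has $\ell$ neighbors of degree one, and its other neighbors have degree $d_{cen}$. Hence $\alpha=p^{1-p}\ell(d_{cen}-1)/d_{cen}^2\le\ell/4$. All we need to know about the biases is therefore
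$$\alpha_k\ge0,\qquad\sum_{k=1}^K\alpha_k\le\frac{K-m}{4}.\tag{2}$$

## IV. Performance Analysis

We use Ville's inequality in the following form. If $W(0)=0$ and $e^{W(t)}$ is a supermartingale, then $Y=\max_{0\le t\le T}W(t)$ is nonnegative and
$$\mathbb P(Y\ge y)\le e^{-y}\quad(y\ge0),\qquad\mathbb E\,Y\le1.\tag{3}$$
The first bound follows by stopping when $W$ first reaches $y$, and the second by integrating the first.

Let $D_i^k(t)$ be the sum of $(X-\mu_i)/\sigma_i$ over the $N_i^k(t)$ rewards $X$ that agent $k$ has observed from option $i$. Whether a new reward is observed does not depend on its value. By the sub-Gaussian assumption, (3) therefore applies to
$$W(t)=\lambda D_i^k(t)-\tfrac12\lambda^2N_i^k(t)\tag{4}$$
for every fixed $\lambda\in\mathbb R$.

We first show that the index of the optimal option is rarely below its mean.

**Lemma 1.** *For every agent $k$,*
$$\sum_{t=1}^{T}\mathbb P\big(Q_{i^*}^k(t)<\mu_{i^*}\big)\le\tfrac{11}2+\tfrac32\log(1+d_k).$$

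*Proof.* Fix $t$, and put $\nu=N_{i^*}^k(t)$ and $D=D_{i^*}^k(t)$. On the event in question, $1\le\nu\le(1+d_k)t$ and $-D\ge2\sqrt{\nu\log t}$. Write $\sqrt\nu=3^jz$ with $j$ an integer and $1\le z<3$. For $\lambda_j=-3^{-j}\sqrt{\log t}$ we get
$$\lambda_jD-\tfrac12\lambda_j^2\nu\ge\big(2z-\tfrac12z^2\big)\log t\ge\tfrac32\log t.$$
Since $0\le j\le\frac12\log((1+d_k)t)$, a union bound over $j$ and (3) bound the probability by
$$\big(1+\tfrac12\log(1+d_k)+\tfrac12\log t\big)\,t^{-3/2}.$$
Now use $\sum_{t\ge1}t^{-3/2}\le3$ and $\sum_{t\ge1}t^{-3/2}\log t\le5$. ∎

From here on, fix $T\ge2$ and a sub-optimal option $i$, and put
$$L=(\xi+1)\log T>2\log T,\qquad\eta=\frac{8\sigma_i^2L}{\Delta_i^2}.$$
The samples that remain to be counted are the repeat samples taken with a high index:
$$A_k=\{1\le t<T:\ \varphi_{t+1}^k=i,\ n_i^k(t)\ge1,\ Q_i^k(t)\ge\mu_{i^*}\},\qquad x_k=|A_k|\le T.$$
Any other choice of $i$ by agent $k$, at a time $t+1$, is either its first or has $Q_{i^*}^k(t)\le Q_i^k(t)<\mu_{i^*}$. By Lemma 1,
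$$\mathbb E\,n_i^k(T)\le\mathbb E\,x_k+\tfrac{13}2+\tfrac32\log(1+d_k).\tag{5}$$
If $A_k\neq\emptyset$, let $t_k=\max A_k$. By time $t_k$ the agent has taken its first sample and $x_k-1$ of the counted ones, so
$$x_k\le n_i^k(t_k)\le N_i^k(t_k).\tag{6}$$

The next lemma supplies the random threshold.

**Lemma 2.** *Fix $0<c<1$. For each agent $k$ there is a random variable $Y_k\ge0$ satisfying (3) such that, for all $t\in A_k$,*
$$N_i^k(t)\le\frac\eta4\left(\frac{1+\alpha_k}{1-c}+\frac{Y_k}{cL}\right).$$

*Proof.* Let $\delta=\Delta_i/\sigma_i$, and let $Y_k$ be the maximum of (4) with $\lambda=c\delta$. Take $t\in A_k$ and put $\nu=N_i^k(t)$. The condition $Q_i^k(t)\ge\mu_{i^*}$ gives
$$\delta\nu\le D_i^k(t)+\sqrt{2(1+\alpha_k)L\nu}.$$
Bound the first term by the definition of $Y_k$ and the second by the arithmetic-geometric mean inequality:
$$\delta\nu\le\left(\frac{Y_k}{c\delta}+\frac{c\delta\nu}2\right)+\left(\frac{(1+\alpha_k)L}{(1-c)\delta}+\frac{(1-c)\delta\nu}2\right).$$
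Subtract $\delta\nu/2$, multiply by $2/\delta$, and use $2/\delta^2=\eta/(4L)$. ∎

If there are peripheral agents, it suffices to sum this bound over the group. Write $[x]^+=\max\{x,0\}$.

**Lemma 3.** *If $m<K$, then $\sum_k\mathbb E\,x_k\le(K-m)\eta+3K$.*

*Proof.* Here $K\le2(K-m)$. By (6), Lemma 2 with $c=1/4$, and (2),
$$\sum_k\mathbb E\,x_k\le\eta\sum_k\left(\frac{1+\alpha_k}3+\frac1L\right)\le(K-m)\eta\left(\frac34+\frac1{\log T}\right).\tag{7}$$
If $(K-m)\eta\ge KT$, the lemma follows from $x_k\le T$. Otherwise the right side of (7) exceeds $(K-m)\eta$ by at most $K[g(T)]^+$, where $g(T)=T/\log T-T/4$. Since $g'(T)=-(1/\log T-1/2)^2\le0$, we have $g(T)\le g(2)<3$. ∎

On the all-to-all graph, each agent hears about a fraction $p$ of the samples of the agents that finish before it. Put $f_r=r/(1+p(r-1))$ for $r\ge1$. This sequence is nondecreasing.

**Lemma 4.** *If $m=K$, then $\sum_k\mathbb E\,x_k\le f_K\,\eta+20K$.*

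*Proof.* Let $M_k(t)=n_i^k(t)+p\sum_{j\ne k}n_i^j(t)$. Given the past and the current choices, the increment of $N_i^k$ is a sum of independent Bernoulli variables whose means add up to the increment of $M_k$. For $\lambda>0$, a Bernoulli variable $B$ satisfies
$$\mathbb E\,e^{-\lambda B}=1-(1-e^{-\lambda})\,\mathbb EB\le e^{-(\lambda-\lambda^2/2)\mathbb EB}.$$
So (3) applies to $W=(\lambda-\lambda^2/2)M_k-\lambda N_i^k$. Take $\lambda=1/18$ and $Z_k=\frac{648}{35}\max_tW(t)\ge0$. Then
$$M_k(t)\le\tfrac{36}{35}N_i^k(t)+Z_k\quad(t\le T),\qquad\mathbb E\,Z_k<19.\tag{8}$$

Apply Lemma 2 with $c=2/5$, noting that all $\alpha_k=0$. By (3), the agents with $Y_k>\log T$ contribute at most $KT\cdot T^{-1}=K$ to $\sum_k\mathbb E\,x_k$. Every other agent with $A_k\ne\emptyset$ has $N_i^k(t_k)\le\frac\eta4(\frac53+\frac54)=\frac{35}{48}\eta$, so (8) gives
$$M_k(t_k)\le\tfrac34\eta+Z_k.$$

Fix an outcome and relabel these remaining agents $1,\dots,q$ so that $t_1\le\dots\le t_q$. Let $s_r=x_1+\dots+x_r$, with $s_0=0$. For $j\le r$, (6) gives $x_j\le n_i^j(t_j)\le n_i^j(t_r)$. Hence $x_r+ps_{r-1}\le M_r(t_r)$, and so
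$$s_r\le(1-p)s_{r-1}+\tfrac34\eta+Z_r.\tag{9}$$
On the other hand, $f_1=1$ and
$$f_{r+1}-(1-p)f_r=1-\frac{(1-p)pr}{(1-p+pr)(1+pr)}\ge\frac34,$$
because the denominator is at least $(1-p+pr)^2\ge4(1-p)pr$. Induction in (9) now gives $s_r\le f_r\eta+Z_1+\dots+Z_r$. Thus $s_q\le f_K\eta+\sum_{k=1}^KZ_k$ for every outcome. The right side does not depend on the labeling, and its expectation is at most $f_K\eta+19K$. ∎

We can now state the result. Inequality (11) is the bound in Theorem 1 of [1].

**Theorem 1.** *Let $K\ge2$ agents on a symmetric multi-star graph with $m$ centers follow Definition 1. For all $p\in[0,1]$, $\xi>1$ and $T\ge1$,*
$$\mathbb E\,R(T)\le c_0\sum_i\frac{8\sigma_i^2(\xi+1)\log T}{\Delta_i}+40K\log(1+d_{avg})\sum_i\Delta_i,\tag{10}$$
*where $c_0=K-m$ if $m<K$, and $c_0=K/(1+p(K-1))$ if $m=K$. In particular, for every $1<\zeta\le e^{1/20}$,*
$$\begin{aligned}\mathbb E\,R(T)\le{}&c_1\sum_i\frac{8\sigma_i^2(\xi+1)\log T}{\Delta_i}\\&+\frac2{\log\zeta}\sum_i\Delta_i\bigg(K\log(1+d_{avg})+(K-m)\frac{\xi\log2+1}{\xi^2}\\&\qquad\qquad\qquad+m\frac{(\xi\alpha+\xi+\alpha)\log(1+d_{cen})+1}{(\xi\alpha+\xi+\alpha)^2}\bigg),\end{aligned}\tag{11}$$
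*where*
$$c_1=K-m+\frac{m(1+\alpha)}{1+p(m-1)}\left[1-p\frac{K-m}m\right]^+.$$

*Proof.* For $T=1$ the regret is at most $K\sum_i\Delta_i$, so (10) holds. For $T\ge2$, combine (5), Lemmas 3 and 4, and the concavity of the logarithm:
$$\sum_k\mathbb E\,n_i^k(T)\le c_0\eta+K\big(\tfrac{53}2+\tfrac32\log(1+d_{avg})\big)\le c_0\eta+40K\log(1+d_{avg}).$$
The last step uses $d_{avg}\ge1$ and $77\log2>53$. Substituting into (1) proves (10). Inequality (11) follows because $c_0\le c_1$, $40\le2/\log\zeta$, and its remaining terms are nonnegative. ∎

**Remark 1 (The constant $\zeta$).** The constant $\zeta$ is not a parameter of the algorithm. It enters [1] through Lemma 1 of that paper, which is asserted for *some* $\zeta>1$. Theorem 1 above gives values that work for all instances at once.

The bound cannot hold for every $\zeta>1$ and every $T$. Take $K=N=T=2$, $m=1$ and $p=0$, with reward gap $\Delta$. Each agent tries both options, so the regret is $2\Delta$. If we let the $\sigma_i$ tend to $0$ and then $\xi\to\infty$, the right side of (11) tends to $4\Delta\log2/\log\zeta$. This is less than $2\Delta$ when $\zeta>4$. We have not sought the largest admissible value.

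On any fixed instance, however, (11) holds for every $\zeta>1$ once $T$ is large. For $m<K$, (7) saves a fixed fraction of the leading term for large $T$. For $m=K$, using $L=(\xi+1)\log T$ in place of $L>2\log T$ in Lemma 4 multiplies $\eta$ by $\frac47+\frac6{7(\xi+1)}<1$. Both savings grow like $\log T$ and eventually exceed the additive term in (10).

**Remark 2 (The counting step of [1]).** The linear program in Lemma 2 of [1] imposes the threshold constraints of all agents at a common time, although agents can reach their thresholds at different times. For example, let $K=m=2$ and $p=1/2$. If one agent first takes $\eta$ samples, the other hears about $\eta/2$ of them and can take about $\eta/2$ more. The total is about $3\eta/2$, whereas the program allows $4\eta/3$.

We do not claim that UCB produces this schedule, only that the threshold condition used in that argument does not exclude it. Recursion (9) allows for every schedule, and the smaller threshold $3\eta/4$ pays for the difference.

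**Remark 3 (Homogeneous rules).** The proof uses the biases only through (2). It therefore also applies when all $\alpha_k=0$, and yields the homogeneous bound in Remark 1 of [1]. Since (10) is the same for both rules, it does not rank their performance.

## V. Conclusions

The multi-star regret bound of [1] follows from Ville's inequality and elementary counting. With peripheral agents it is a sum of single-agent bounds, and its leading coefficient can be taken to be $K-m$ for every broadcasting probability. Without them it reduces to the recursion (9). Quantifying the advantage of heterogeneous exploration seen in the simulations of [1] would require a finer analysis of what peripheral agents learn from the centers.
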